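# Optimal Robustness-Privacy-Utility Tradeoffs in Distributed Mean Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how far one dishonest user can bias an unbiased, locally private estimate of the mean of unit vectors. We ask for the smallest error compatible with a bound on this influence when communication is *unlimited*. The answer is given by randomly rotated simplex coding (`RRSC`), a scheme designed to save bandwidth. If $e^\varepsilon-1\ge CM\ln^4M$, then `RRSC` with $M$ messages is *exact*-optimal among all equally robust schemes with spherical codebooks, finite or infinite. The condition is tight up to logarithmic factors. For every fixed $\varepsilon\ge1$, we also determine, with its sharp constant, how fast the optimal error over *all* unbiased schemes approaches that of `PrivUnit` as the bound is relaxed. `RRSC` attains this constant too.

## 1 Introduction

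Private federated learning repeatedly estimates the mean of high-dimensional vectors under $\varepsilon$-local differential privacy ($\varepsilon$-LDP). Among unbiased protocols, `PrivUnit` [3] has the least error [1]. Isik, Chen, Özgür, Weissman and No [8] considered a budget of $b$ bits and proposed `RRSC`, in which each user selects a vertex of a randomly rotated simplex with $M=2^b$ vertices.

A small codebook also limits what a dishonest user can say. A `PrivUnit` user can submit any point of a large sphere, whereas an `RRSC` user must choose among $M$ random directions. Take $d=10^6$ and $\varepsilon=6$. Under `PrivUnit`, a cheater can act as if her unit vector had length about $460$. Under six-bit `RRSC` that length is $1.16$, and the error is about $13\%$ larger.

One may therefore want a small codebook even when bandwidth is free. But the designer could then also use a low-dimensional sphere, a union of clusters, or any other infinite set of small mean width. *Can unlimited communication buy more accuracy at the same level of robustness?*

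### 1.1 Contributions

We call the largest length that a cheater can simulate the *leverage* $\Gamma$.

First, we show that every unbiased protocol has $\Gamma\ge\coth(\varepsilon/2)$, and that one-bit `RRSC` is *exact*-optimal at this endpoint. We also give a general lower bound, which `RRSC` matches to first order when $1\ll M\ll e^\varepsilon$.

Our main result is that, for spherical codebooks, unlimited communication gives no improvement at all over `RRSC` when $M\ln^4M\le c(e^\varepsilon-1)$. This range includes the choice $b=\varepsilon$ of [8] once $b$ is large. The proof rounds an arbitrary codebook to a finite one with no additive loss.

Finally, we fix $\varepsilon\ge1$ and let $\Gamma$ grow. The optimal excess error over all schemes is asymptotic to an explicit multiple of a Gaussian tail in $\Gamma$, and `RRSC` achieves it.

### 1.2 Related Work

The closest work is that of Cheu, Smith and Ullman [4] on manipulation attacks. They show that protocols of similar accuracy can differ greatly in robustness, and give nearly *order*-optimal robust protocols using public randomness and short messages. The factor $\coth(\varepsilon/2)$ appears in their analysis of randomized response. Order-wise bounds do not resolve our tradeoff, since at fixed $\varepsilon$ it concerns only the constant in the error. Minimizing variance under an influence bound is Hampel's problem in robust statistics [6].

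The exact results of [1, 8] and the compression schemes of [5, 11] assume honest users. In [8], the encoder is optimized for a fixed simplex codebook. Mulgund [10] recently proved that the regular simplex maximizes mean width among sets of $M$ points in the unit ball. We use this theorem, but our competitors have no cardinality bound.

Our rounding lemma can be read as a width inequality for the measure-generated sets of Huang and Slomka [7]. Its clustering step borrows from facility-location rounding [12].

## 2 Problem Setting and Preliminaries

**Notation.** Let $\theta=e^\varepsilon-1$. We write $Z,Z_1,Z_2,\dots$ for independent standard normals, with density $\varphi$, distribution function $\Phi$ and tail $\bar\Phi$. Let $g\sim N(0,I_d)$ and $\chi_d=\mathbb E|g|\sim\sqrt d$. Put
$$\omega_m=\mathbb E\max_{i\le m}Z_i,\qquad w_m=\sqrt{\tfrac m{m-1}}\;\omega_m,\qquad w_1=0 .$$
Classical extreme value theory gives $\bar\Phi(\omega_m)\sim e^{-\gamma_E}/m$, where $\gamma_E$ is Euler's constant. Mulgund's theorem [10, §7.3] states that
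$$\mathbb E\max_{i\le m}\langle g,t_i\rangle\le w_m\qquad\text{whenever } |t_1|,\dots,|t_m|\le1. \tag{1}$$

**Problem Setting.** User $i$ holds $v_i\in\mathbb S^{d-1}$ and shares a random variable $U_i$ with the server. The $U_i$ are independent of each other and of the inputs. The user sends one message, from an arbitrary standard Borel space, with a law satisfying $Q_i(\cdot|v,u)\le e^\varepsilon Q_i(\cdot|v',u)$ for all $v,v'$. The server's estimate $\mathcal A$ must be unbiased for $\frac1n\sum_iv_i$. Its worst-case mean squared error with honest users is $\mathrm{Err}_n$.

**Leverage.** Suppose user $i$ chooses her message by an arbitrary rule depending on $U_i$, while the others are honest. Her *effective input* is $n\,\mathbb E\mathcal A-\sum_{j\ne i}v_j$. The leverage $\Gamma$ is the supremum of its norm over users, rules and inputs.

## 3 Main Results

### 3.1 Canonical Protocols

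A *scheme* decodes one user's message into an unbiased report $\hat t\in\mathbb R^d$. A canonical protocol averages such reports. From now on, $Q(\cdot|v,u)$ denotes the law of the report. By LDP, its support $T_u$ does not depend on $v$. We call $T_u$ the codebook and set $h_u(x)=\sup_{t\in T_u}\langle x,t\rangle$. The leverage of the scheme is
$$\Gamma=\sup_{|x|=1}\mathbb E\,h_U(x).$$
If it is finite, then $T_U$ is almost surely compact.

Give the scheme the uniform input $v=g/|g|$, and let $W_u=\mathbb E\,h_u(g)$. Then
$$\mathbb E\langle g,\hat t\rangle=\chi_d,\qquad \mathbb EW_U\le\chi_d\Gamma,\qquad \mathbb E|\hat t|^2=\chi_d^2R^2, \tag{2}$$
where the last equation defines $R$. The average error is $\chi_d^2R^2-1$.

**Lemma 3.1.** *For every unbiased $\varepsilon$-LDP protocol of leverage $\Gamma$, there is an $\varepsilon$-LDP scheme of leverage at most $\Gamma$ with $\mathrm{Err}_n\ge(\chi_d^2R^2-1)/n$.*

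The proof, in Appendix A, checks that the marginalization of [1, 8] preserves the leverage bound. It therefore suffices to bound $R$.

We use the standard blanket decomposition [2]. Fix $u$, and let $q$ be the infimum of the measures $Q(\cdot|v,u)$, so that $q\le Q\le e^\varepsilon q$. If $q$ has mass $\beta<1$, put $y=\theta q/(1-\beta)$ and let $N\ge1$ be the mass of $y$. Then
$$Q=q+c_NP_g,\qquad c_N=\frac{\theta}{\theta+N},\qquad P_g\le y, \tag{3}$$
where each $P_g$ is a probability measure. Since $\mathbb Eg=0$,
$$\mathbb E[\langle g,\hat t\rangle\mid U=u]=c_Na,\qquad a:=\mathbb E\int\langle g,t\rangle\,P_g(dt)\le W_u .$$
If $\beta=1$, set $c_N=a=0$. The mass $N$ acts as a fractional number of messages.

### 3.2 Leverage of the Simplex Codebook

Let $2\le M\le d$. In `RRSC`$(k)$ [8], the codebook is a Haar-rotated regular simplex with $M$ vertices, scaled for unbiasedness. Each of the $k$ vertices closest to $v$ is $e^\varepsilon$ times as likely to be reported as each other vertex. The error is the same for all inputs.

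The inner products of $g$ with a unit simplex are distributed as $\sqrt{M/(M-1)}\,(Z_i-\bar Z)$. Writing $Z_{(1)}\ge\dots\ge Z_{(M)}$ for the order statistics, we obtain
$$\frac1R=\frac{\theta}{\theta k+M}\sqrt{\frac M{M-1}}\;\mathbb E\sum_{i\le k}Z_{(i)},\qquad \Gamma=w_MR. \tag{4}$$
For $k=1$ these values are
$$\Gamma_M=1+\frac M\theta,\qquad R_M=\frac{\Gamma_M}{w_M}.$$

**Proposition 3.2.** *Every $\varepsilon$-LDP scheme satisfies the following.*

*(a) $\Gamma\ge\Gamma_2=\coth(\varepsilon/2)$. If equality holds, then $R\ge R_2$.*

*(b) $R^2\ge 1/\big(2\ln(\theta(\Gamma-1))\big)$.*

The proof is in Appendix B. Since $w_M^2\sim2\ln M$, part (b) shows that `RRSC`$(1)$ is optimal to first order when $M\to\infty$ and $M=o(\theta)$.

### 3.3 Exact Optimality with Unlimited Communication

A scheme is *spherical* if each $T_u$ lies on a sphere centered at the origin, whose radius may depend on $u$. Examples are `PrivUnit`, its compressed version `MMRC` [11], and `RRSC`.

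**Theorem 3.3.** *There is an absolute constant $C$ with the following property. Let $M\ge2$ and $e^\varepsilon-1\ge CM\ln^4M$. In every dimension, each spherical $\varepsilon$-LDP scheme of leverage at most $\Gamma_M$ has error at least*
$$\frac{\chi_d^2}{w_M^2}\Big(1+\frac M{e^\varepsilon-1}\Big)^2-1 .$$
*For $d\ge M$, `RRSC`$(1)$ with $M$ messages attains this bound.*

The condition cannot be weakened to $\theta\ge M\ln M$. Indeed, $w_M/w_{M/2}-1\sim\ln2/(2\ln M)$. So for $\theta=M\ln M$ and large even $M$, halving $M$ lowers both $\Gamma_M$ and $R_M$.

A competitor can spread the mass $N$ in (3) over many more than $N$ codewords. This can increase the honest signal $a$, but it also opens a gap between $a$ and the cheater's signal $W$. The key lemma bounds the increase linearly in that gap.

**Lemma 3.4.** *Let $y$ be a measure of mass $N$ on a compact set $T\subset\mathbb S^{d-1}$, and let $P_g\le y$ be a probability kernel. Put*
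$$a=\mathbb E\int\langle g,t\rangle P_g(dt),\qquad \Delta=\mathbb E\max_{t\in T}\langle g,t\rangle-a .$$
*There is an absolute constant $C_1$ such that, for $0<\lambda\le1/3$,*
$$a\le V(\lambda)+\lambda N+C_1\ln^3(1/\lambda)\,\Delta,\qquad V(\lambda):=\max_{m\ge1}(w_m-\lambda m).$$

To select a given $M$ through the price $\lambda$, we also need concavity.

**Lemma 3.5.** *The sequence $(w_m)$ is concave. For $m\ge2$, its increments satisfy $c/(m\sqrt{\ln m})\le w_{m+1}-w_m\le1/3$, with $c>0$ absolute.*

The lemmas are proved in Appendices C and D, and the theorem in Appendix E.

### 3.4 Convergence to PrivUnit

We now allow all schemes, spherical or not. Let $R^*(\Gamma)$ be the infimum of $R$ over all dimensions and all $\varepsilon$-LDP schemes of leverage at most $\Gamma$. Define $\gamma>0$ and $\kappa$ by
$$\gamma=\theta\,\mathbb E(Z-\gamma)_+,\qquad \kappa=\frac{\Phi(\gamma)\bar\Phi(\gamma)}{\varphi(\gamma)^2}-1 .$$
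The value $1/\gamma$ is the limit of $R$ for optimally tuned `PrivUnit` as $d\to\infty$.

**Theorem 3.6.** *Fix $\varepsilon\ge1$. As $\Gamma\to\infty$,*
$$\gamma^2R^*(\Gamma)^2-1\sim\kappa\,e^{\gamma_E}\,\bar\Phi(\gamma\Gamma).$$
*This is achieved, for $d\ge M$, by `RRSC`$(k)$ with $M\sim e^{-\gamma_E}/\bar\Phi(\gamma\Gamma)$ and $k=\lceil M\bar\Phi(\gamma)\rceil$. For fixed $0<\varepsilon<1$, the left side is $\Theta(\bar\Phi(\gamma\Gamma))$.*

Thus, in high dimension, coming within a factor $1+\delta$ of `PrivUnit` requires leverage $(1+o(1))\sqrt{2\ln(1/\delta)}/\gamma$ as $\delta\to0$, and this much suffices. The proof, in Appendix F, shows that such a scheme must contain about $\kappa/\delta$ codewords whose Gaussian maximum is as large as if they were independent.

## 4 Discussion & Conclusion

`RRSC` solves an optimization problem that has no communication constraint. In the range of Theorem 3.3, the leverage budget $\Gamma_M$ selects a codebook with $(e^\varepsilon-1)(\Gamma_M-1)=M$ messages.

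**Limitations and Future Work.** Theorem 3.3 assumes spherical codebooks, and we have not computed its constant. For general codebooks, Proposition 3.2 gives exact optimality at $M=2$ and first-order optimality for $1\ll M\ll e^\varepsilon$. Our model requires unbiasedness and fixes the cheater before the shared randomness is drawn. It does not cover biased robust aggregators or adaptive corruption.

## References

[1] H. Asi, V. Feldman, K. Talwar. Optimal algorithms for mean estimation under local differential privacy. *ICML*, 2022.

[2] B. Balle, J. Bell, A. Gascón, K. Nissim. The privacy blanket of the shuffle model. *CRYPTO*, 2019.

[3] A. Bhowmick, J. Duchi, J. Freudiger, G. Kapoor, R. Rogers. Protection against reconstruction and its applications in private federated learning. arXiv:1812.00984.

[4] A. Cheu, A. Smith, J. Ullman. Manipulation attacks in local differential privacy. arXiv:1909.09630.

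[5] V. Feldman, K. Talwar. Lossless compression of efficient private local randomizers. *ICML*, 2021.

[6] F. Hampel. The influence curve and its role in robust estimation. *JASA*, 1974.

[7] H. Huang, B. Slomka. Approximations of convex bodies by measure-generated sets. *Geom. Dedicata*, 2019.

[8] B. Isik, W.-N. Chen, A. Özgür, T. Weissman, A. No. Exact optimality of communication-privacy-utility tradeoffs in distributed mean estimation. *NeurIPS*, 2023.

[9] M. Leadbetter, G. Lindgren, H. Rootzén. *Extremes and Related Properties of Random Sequences and Processes*. Springer, 1983.

[10] A. Mulgund. Stochastic domination of Gaussian maxima: a resolution of the weak simplex conjecture. arXiv:2607.14087.

[11] A. Shah, W.-N. Chen, J. Ballé, P. Kairouz, L. Theis. Optimal compression of locally differentially private mechanisms. *AISTATS*, 2022.

[12] D. Shmoys, É. Tardos, K. Aardal. Approximation algorithms for facility location problems. *STOC*, 1997.

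[13] D. Teichroew. Tables of expected values of order statistics and products of order statistics for samples of size twenty and less from the normal distribution. *Ann. Math. Statist.*, 1956.

## A Proof of Lemma 3.1

Draw the inputs independently and uniformly. Let $m_i$ be the message of user $i$, and put $\hat t_i=\mathbb E[n\mathcal A\mid m_i,U_i]$. The other inputs have mean zero, so $\hat t_i$ is unbiased for $v_i$.

Under a cheating rule, the mean of $\hat t_i$ is an average of effective inputs, so its norm is at most $\Gamma$. A cheater can condition an honest message on $\langle x,\hat t_i\rangle$ being nearly maximal. Hence the scheme has leverage at most $\Gamma$.

The centered vector $Y=n\mathcal A-\sum_jv_j$ satisfies $\mathbb E[Y\mid v_i,m_i,U_i]=\hat t_i-v_i$. These triples are independent, so $\mathbb E|Y|^2\ge\sum_i\mathbb E|\hat t_i-v_i|^2$. Choose the smallest summand. ∎

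## B Proof of Proposition 3.2

**(a)** Fix a unit vector $x$ and let $Q_\pm=Q(\cdot|\pm x,u)$. LDP gives $|Q_+-Q_-|\le\tanh(\varepsilon/2)(Q_++Q_-)$. Let $f(t)$ be $\langle x,t\rangle$ minus the midpoint of its range on $T_u$. Then
$$2=\mathbb E\int f\,d(Q_+-Q_-)\le\tanh(\varepsilon/2)\,\mathbb E[h_U(x)+h_U(-x)]\le2\Gamma\tanh(\varepsilon/2).$$

Suppose $\Gamma=\Gamma_2$. For almost all $(u,x)$, equality forces $Q_\pm$ to be supported on the maximizers and minimizers of $\langle x,\cdot\rangle$. These are unique for almost all $x$, so $T_u=\{t_1,t_2\}$. If $t_1\ne t_2$, equality also forces the encoder to be randomized response on the sign of $\langle x,t_1-t_2\rangle$.

Both points are then equally likely under a uniform input. With $r_u=|t_1-t_2|/2$, the conditional second moment is at least $r_u^2$, and the conditional mean of $\langle g,\hat t\rangle$ is $r_uw_2/\Gamma_2$. Now (2) gives $R\ge\Gamma_2/w_2$.

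**(b)** Let $\xi\sim P_g$. Since $P_g\le y$, we have $\mathbb E\exp(\alpha\langle g,\xi\rangle-\alpha^2|\xi|^2/2)\le N$ for every $\alpha$. Jensen's inequality and optimization in $\alpha$ give $a^2\le2\ln N\cdot\mathbb E|\xi|^2$. Therefore $s_u=(c_Na)_+$ satisfies
$$s_u^2\le2\ln N\cdot\mathbb E[|\hat t|^2\mid U=u],\qquad W_u\ge s_u(1+N/\theta)$$
whenever it is positive. Also $W_u\ge0$ and $\mathbb Es_U\ge\chi_d$.

Reweight the law of $U$ proportionally to $s_U$. By (2), the reweighted mean of $N$ is at most $\theta(\Gamma-1)$, and $R$ is at least the reweighted mean of $(2\ln N)^{-1/2}$. This function is convex and decreasing, which proves the claim. ∎

## C Proof of Lemma 3.4

Fix a sufficiently small absolute constant $c_0>0$. Choose $L\ge10$ with $L=O(\sqrt{\ln(1/\lambda)})$ such that
$$\zeta:=\mathbb E[|Z|;|Z|>L]\quad\text{satisfies}\quad\sqrt\zeta\le c_0(\lambda/L)^2 .$$
Set $\rho=c_0/L^2$ and $s=\rho^2/(4L)$. Since $L/s=O(L^6)$, it suffices to prove the lemma with error term $O(L\Delta/s)$.

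Let $\xi\sim P_g$, and define
$$D(g,t)=\max_{t'\in T}\langle g,t'-t\rangle,\qquad \Delta(g)=\int D(g,t)\,P_g(dt).$$
Call the draw *good* if $D(g,\xi)\le s$. It is bad with probability at most $\Delta/s$. Balls $B(t,r)$ are closed and taken within $T$.

We use two elementary estimates. Since $P_g\le y$, for any event $E\subset\{\xi\in Y\}$ and any vector function $z$,
$$\mathbb E[|\langle g,z(\xi)\rangle|;E]\le L\sup_Y|z|\cdot\Pr(E)+\zeta\int_Y|z|\,dy. \tag{5}$$
For a unit vector $c$, a function $f\ge0$ and $j\in\{1,2\}$, comparison of Gaussian densities gives
$$\mathbb E[f(g+jc/L);\langle g,c\rangle\le L]\le8\,\mathbb Ef(g). \tag{6}$$

**Step 1: Points with little nearby mass are rarely selected.** Let $\psi(t)=(1-y(B(t,\rho)))_+$. Let $p(t)$ be the density of $\Pr(\xi\in dt,\text{ good})$ with respect to $y$, so that $p(t)\le\Pr(D(g,t)\le s)$. Define
$$E_t=\{g:\langle g,t-t'\rangle\ge s\text{ for all }t'\in T\setminus B(t,\rho)\}.$$
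On the sphere, $\langle t,t-t'\rangle=|t-t'|^2/2$. Hence $D(g,t)\le s$ implies $g+t/L\in E_t$, and (6) gives $p(t)\le\zeta+8\Pr(E_t)$.

On $E_t$ we have $\Delta(g)\ge s\psi(t)$. For fixed $g$, any two points $t$ with $g\in E_t$ are within distance $\rho$. If one of them has $\psi>0$, their total $y$-mass is therefore at most $1$. Integrating over $g$,
$$\int\psi\,(p-\zeta)_+\,dy\le8\Delta/s. \tag{7}$$

**Step 2: Clusters.** Choose centers successively. Each new center minimizes $\psi$ among the points with $\psi\le1/8$ at distance at least $3\rho$ from all earlier centers. The minima exist because $\psi$ is lower semicontinuous, and the process terminates by compactness.

Assign each point at distance less than $3\rho$ from some center to its nearest center. Each resulting cell contains the $\rho$-ball about its center, so it has mass at least $7/8$. On the unassigned set $X$ we have $\psi>1/8$. By (7),
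$$\Pr(\xi\in X)\le65\Delta/s+\zeta\,y(X). \tag{8}$$

Join two centers if their distance is at most $8\rho$, and form clusters as follows.

- The cell of an isolated center $c$ is a cluster $C_i$, with *ring* $Y_i=B(c,4\rho)\setminus C_i$. The rings are disjoint subsets of $X$. By the order of selection, $\psi\ge\psi(c)$ on $C_i$.
- Partition the remaining centers into stars with at least two vertices each. This is possible in any finite graph without isolated vertices. The cells of each star form one cluster, of mass at least $7/4$, with empty ring.

Every cluster has diameter at most $22\rho$. Let $b_i$ be the $y$-barycenter of $C_i$, and put
$$N_i=y(C_i),\qquad e_i=(N_i-1)_++y(Y_i),\qquad p_i=\Pr(\xi\in C_i),\qquad\sigma_i=\Big(\frac{p_i}{8L}-\lambda\Big)_+ .$$

Keep the clusters with $\Pr(\xi\in C_i,\text{ good})\ge\lambda/(8L)$, and let $I$ index them. A kept cluster with $N_i<1$ is isolated. It satisfies $1-N_i\le\psi(c)$ and $\int_{C_i}(p-\zeta)\,dy\ge\lambda/(16L)$. Thus (7) gives
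$$\lambda\sum_{i\in I}(1-N_i)_+\le128L\Delta/s. \tag{9}$$

**Step 3: A finite codebook.** Add a new coordinate direction $e$, and extend $g$ by an independent standard normal. Let $\alpha=1/(4L)$. For each $i\in I$, put $b_i$ in a set $S$ if $\sigma_i=0$. Otherwise put both vectors $(1-\alpha^2)b_i\pm\alpha e$ in $S$. All these vectors have norm at most $1$.

If $\xi$ lies in a kept cluster, let $\tilde\xi$ be the corresponding vector, with sign matching that of $\langle g,e\rangle$. Otherwise let $\tilde\xi$ be a fixed member of $S$, or $0$ if $S$ is empty. By (1), and because $V(\lambda)\ge w_2-2/3>0$,
$$\mathbb E\langle g,\tilde\xi\rangle\le V(\lambda)+\lambda|S|.$$
When $\sigma_i>0$, the gain from the extra vector exceeds its price:
$$\mathbb E[\langle g,\tilde\xi-b_i\rangle;\xi\in C_i]\ge\alpha\sqrt{2/\pi}\,p_i-\alpha^2(Lp_i+\zeta)\ge\frac{p_i}{8L}=\lambda+\sigma_i .$$
Let $\ell_i=\mathbb E[\langle g,\xi-b_i\rangle;\xi\in C_i]$, and let $\ell_0=\mathbb E[\langle g,\xi-\tilde\xi\rangle;\xi\notin\bigcup_{i\in I}C_i]$. We obtain
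$$a\le V(\lambda)+\lambda|I|+\sum_{i\in I}(\ell_i-\sigma_i)+\ell_0. \tag{10}$$
By (5), (8) and the definition of $I$,
$$\begin{aligned}\ell_0&\le(2L+2)\zeta\,y(X)+\sum_{i\notin I}\Big(\frac\lambda4+2\zeta N_i\Big)+O(L\Delta/s)\\&\le\frac\lambda2y(X)+\lambda\sum_{i\notin I}N_i+O(L\Delta/s).\end{aligned}\tag{11}$$

**Step 4: Loss within clusters.** We claim that
$$\sum_{i\in I}(\ell_i-\sigma_i)\le\frac\lambda2\sum_{i\in I}e_i+O(\Delta/s). \tag{12}$$
Note that $\rho Lp_i\le8c_0(\lambda+\sigma_i)$. If $e_i>1/4$, then $N_i\le5e_i$, and (5) gives
$$\ell_i\le22\rho(Lp_i+\zeta N_i)\le\lambda e_i/2+\sigma_i .$$

Now suppose $e_i\le1/4$. Then the cluster is isolated, with center $c$, diameter at most $6\rho$ and $N_i\le5/4$. Define
$$A=\{g:D(g,t)\le s\text{ for some }t\in C_i\},\qquad A'=\{g:D(g,t')\ge s\text{ for all }t'\in T\setminus B(c,4\rho)\}.$$
On $A'$, every maximizer of $\langle g,\cdot\rangle$ lies in $B(c,4\rho)$. So these events are disjoint for different clusters, and the numbers $\Delta_i=\mathbb E[\Delta(g);A']$ sum to at most $\Delta$.

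For $t\in C_i$ and $t'\notin B(c,4\rho)$, we have $\langle c,t-t'\rangle\ge7\rho^2/2$. Hence $g\in A$ implies that both $g+c/L$ and $g+2c/L$ lie in $A'$. Put
$$G(g)=\iint_{C_i\times C_i}|\langle g,t-t'\rangle|\,dy\,dy,\qquad J=\iint_{C_i\times C_i}|t-t'|\,dy\,dy.$$
Since $G$ is a seminorm, $G(g)\le2G(g+c/L)+G(g+2c/L)$. Apply (6), and use Cauchy–Schwarz on $\{\langle g,c\rangle>L\}$:
$$\mathbb E[G;A]\le24\,\mathbb E[G;A']+\sqrt\zeta\,J. \tag{13}$$

On $A'$ we have $P_g(C_i)\ge1-y(Y_i)-\Delta(g)/s$. Consequently,
$$(y-P_g)(C_i)\le e_i+\Delta(g)/s\ \text{ on }A',\qquad \Pr(A')\le\tfrac43(p_i+\Delta_i/s).$$
The part of $G$ integrated against $P_g\otimes P_g$ is at most $2\Delta(g)$, because $|\langle g,t-t'\rangle|\le D(g,t)+D(g,t')$. On $A'$, the remaining measure has mass at most $3(e_i+\Delta(g)/s)$. Truncating the integrand at $L|t-t'|$ gives
$$\mathbb E[G;A']\le2\Delta_i+18\rho L\big(e_i\Pr(A')+\Delta_i/s\big)+\zeta J. \tag{14}$$

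For any event $E$, we have $\mathbb E[|Z|;E]\ge\Pr(E)^2/4$. The cluster is kept, so $\Pr(A)\ge\lambda/(8L)$, and therefore $\sqrt\zeta J\le256c_0\,\mathbb E[G;A]$. The terms containing $J$ in (13) and (14) can thus be absorbed. With $C'$ independent of $c_0$,
$$\mathbb E[G;A]\le C'(\rho Le_ip_i+\Delta_i/s).$$

A draw in $C_i$ with $g\notin A$ is bad. Let $o_i=\Pr(\xi\in C_i,\text{ bad})$. By (5) and $N_i\ge7/8$,
$$\ell_i\le\tfrac87\big(\mathbb E[G;A]+\zeta J\big)+6\rho Lo_i\le\tfrac12(\lambda+\sigma_i)e_i+O(\Delta_i/s+o_i).$$
Summing proves (12).

**Step 5: Conclusion.** The rings are disjoint subsets of $X$, and $1+(N_i-1)_+=N_i+(1-N_i)_+$. Substituting (11) and (12) into (10), and then using (9), gives $a\le V(\lambda)+\lambda N+O(L\Delta/s)$. ∎

## D Proof of Lemma 3.5

Let $d_m=\omega_{m+1}-\omega_m$. Then
$$d_{m-1}-d_m=\int\Phi^{m-1}(1-\Phi)^2\,dx,\qquad\omega_m=m(m-1)\int\varphi^2\Phi^{m-2}\,dx .$$
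Cauchy–Schwarz gives
$$(d_{m-1}-d_m)\,\omega_m\ge\frac{m(m-1)}{(m^2-1/4)^2}\ge\frac{m-1}{m^3}.$$

The sequence $f_m=(1-1/m)^{-1/2}\ge1$ is decreasing. Its nonconstant coefficients as a power series in $1/m$ lie in $[0,1/2]$. Its second difference is therefore at most half that of $1/(m-1)$. For $m\ge3$,
$$w_{m+1}-2w_m+w_{m-1}\le\frac{\omega_m}{m(m-1)(m-2)}-\frac{m-1}{m^3\omega_m}.$$
This is negative for $m\ge8$, since then $\omega_m^2\le2\ln m<(m-1)^2(m-2)/m^2$. The remaining cases follow from the tables of [13], which give, to three decimals,
$$w_1,\dots,w_8=0,\ 0.798,\ 1.036,\ 1.189,\ 1.300,\ 1.388,\ 1.461,\ 1.522 .$$

The sequence is concave and tends to infinity, so its increments are positive. For $m\ge2$ they are at most $w_3-w_2<1/3$. Finally, $w_{m+1}-w_m\ge(w_{2m}-w_m)/m\sim\ln2/(m\sqrt{2\ln m})$. ∎

## E Proof of Theorem 3.3

Take $\lambda=w_{M+1}-w_M$. By Lemma 3.5, $V(\lambda)=w_M-\lambda M$, $\ln(1/\lambda)=O(\ln M)$, and $\nu:=V(\lambda)/\lambda=O(M\ln M)$. Define
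$$\tau=\frac{\theta(\theta-\nu)}{(\theta+M)^2},\qquad f(N)=\lambda(c_N-\tau)(\nu+N).$$
We have $\tau<c_M$ and $1-\tau\le(2M+\nu)/\theta$. For $C$ large enough, the hypothesis gives $\theta>\nu$ and
$$(1-\tau)\,C_1\ln^3(1/\lambda)\le\tau .$$
The identity $c_N(\nu+N)=\theta-\theta(\theta-\nu)/(\theta+N)$ shows that $f$ is concave and $f'(M)=0$. Hence $f(N)\le f(M)=(c_M-\tau)w_M$.

Fix $u$ and rescale its codebook, of radius $r_u>0$, to the unit sphere. If $c_N\ge\tau$, Lemma 3.4 gives
$$c_Na-\tau W=(c_N-\tau)a-\tau\Delta\le f(N)\le f(M).$$
If $c_N<\tau$, the left side is at most $0\le f(M)$. Multiply by $r_u$ and average; codebooks of radius zero contribute nothing. By (2) and $\mathbb Er_U\le\chi_dR$,
$$1-\tau\Gamma\le(c_M-\tau)w_MR .$$
Since $\Gamma\le\Gamma_M=1/c_M$, we conclude that $R\ge1/(c_Mw_M)=R_M$. Attainment follows from (4). ∎

## F Proof of Theorem 3.6

Write $p_0=\bar\Phi(\gamma)$ and $\varphi_0=\varphi(\gamma)$, so that $\gamma(1+\theta p_0)=\theta\varphi_0$. Constants may depend on $\varepsilon$, but not on $d$.

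**Achievability.** Let $H(p)=\varphi(\Phi^{-1}(p))$, so that $H''=-1/H$. Conditioning each $Z_i$ on the other $M-1$ variables gives
$$\mathbb E\sum_{i\le k}Z_{(i)}=M\,\mathbb EH(B),\qquad B\sim\mathrm{Beta}(k,M-k).$$
For $k=\lceil p_0M\rceil$, Taylor expansion yields
$$\mathbb EH(B)=H(k/M)-\frac{p_0(1-p_0)}{2\varphi_0M}+o(1/M).$$
The function $\theta H(p)/(1+\theta p)$ has value $\gamma$ and derivative zero at $p_0$. By (4), $\gamma^2R^2-1\sim\kappa/M$ and $\gamma\Gamma=\omega_M(1+O(1/M))$. Hence $\bar\Phi(\gamma\Gamma)\sim e^{-\gamma_E}/M$. For a given leverage budget, take the largest admissible $M$.

**Converse.** Multiply all reports by $\gamma/\chi_d$, and define
$$\delta_u=\mathbb E\big[1+|\hat t|^2-2\langle g,\hat t\rangle/\gamma\mid U=u\big].$$
By (2), $\mathbb E\delta_U=\gamma^2R^2-1$ and $\mathbb EW_U\le\gamma\Gamma$.

Fix $u$ and write $Q(dt|g)=(1+\theta f_t(g))\,q(dt)$, with $0\le f_t\le1$. Let $Z_t=\langle g,t/|t|\rangle$, using any unit vector when $t=0$. The definition of $\gamma$ gives
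$$\delta_u=\mathbb E(1-|\hat t|)^2+\frac{2\theta}\gamma\int|t|\,m_t\,dq,\qquad m_t=\mathbb E\big[(Z_t-\gamma)_+-f_t\cdot(Z_t-\gamma)\big]\ge0. \tag{15}$$
In Steps 1–4, consider any sequence of such conditional schemes with $\delta_u\le\delta$, where $0<\delta\to0$.

**Step 1: The encoder is nearly a threshold rule.** Restrict $q$ to $\{||t|-1|\le\delta^{1/8}\}$. By (15), this removes mass at most $\delta^{3/4}$. Call the remaining mass $\beta'\ge e^{-\varepsilon}-o(1)$, and the normalized restriction $\mu$. Since $Q$ is a probability measure, uniformly in $g$,
$$\int f_t(g)\,d\mu=\frac{1-\beta}{\theta\beta'}+O(\delta^{3/4}). \tag{16}$$
We have $m_t=\mathbb E\big[|Z_t-\gamma|\,|f_t-\mathbf 1_{Z_t>\gamma}|\big]$ and $\int m_t\,d\mu=O(\delta)$. Splitting at $|Z_t-\gamma|=\sqrt\delta$ gives $\int\mathbb E|f_t-\mathbf 1_{Z_t>\gamma}|\,d\mu=O(\sqrt\delta)$.

Let $F_x(g)=\mu\{t:Z_t>\gamma+x\}$ and $\sigma^2=\operatorname{Var}F_0$. Since $\mathbb EF_0=p_0$, (16) implies $\sigma\to0$ and $\beta'\to1/(1+\theta p_0)$. Returning to (15),
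$$\int m_t\,d\mu\le(1+o(1))\,\varphi_0\delta/2. \tag{17}$$

**Step 2: A sharp bound on $\sigma$.** Let $\varrho$ be the correlation of $Z_t$ and $Z_{t'}$ for independent $t,t'\sim\mu$. For a function $\psi$ with normalized Hermite coefficients $\psi_j$,
$$\operatorname{Var}\int\psi(Z_t)\,d\mu=\sum_{j\ge1}\psi_j^2\,\mathbb E\varrho^j .$$
All these moments are nonnegative, and $\mathbb E\varrho^j\le\mathbb E\varrho^2$ for $j\ge2$. Consequently,
$$\sigma^2\ge\varphi_0^2\,\mathbb E\varrho+\tfrac12\gamma^2\varphi_0^2\,\mathbb E\varrho^2>0,\qquad\operatorname{Var}\int\psi(Z_t)\,d\mu\le O(\sigma^2)\operatorname{Var}\psi(Z). \tag{18}$$

This has two consequences. First, $(F_0-p_0)^2/\sigma^2$ is uniformly integrable. Indeed, (18) controls the $L^2$ error of truncating the Hermite expansion of the indicator, and Gaussian hypercontractivity bounds the fourth moment of each truncation.

Second, for fixed $K$,
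$$\mathbb E\sup_{|x|\le K\sigma}|F_x-F_0+\varphi_0x|=o(\sigma).$$
For each fixed ratio $x/\sigma$, this follows by applying (18) to the indicator of an interval. Monotonicity in $x$ extends it from a finite grid to the supremum.

Let $\Lambda(g)$ have mean zero and satisfy $|\Lambda|\le K\sigma$. We have $f_t\cdot(Z_t-\gamma)\le(Z_t-\gamma-\Lambda)_++f_t\Lambda$. Together with (16), this gives
$$\begin{aligned}\int m_t\,d\mu&\ge\mathbb E\int_0^\Lambda F_x\,dx-O(\sigma\delta^{3/4})\\&=\mathbb E[\Lambda F_0]-\tfrac12\varphi_0\,\mathbb E\Lambda^2-o(\sigma^2+\delta).\end{aligned}$$
Take $\Lambda$ to be a centered truncation of $(F_0-p_0)/\varphi_0$, and let $K\to\infty$ after $\delta\to0$. Uniform integrability and (17) yield
$$\sigma^2\le(1+o(1))\,\varphi_0^2\delta. \tag{19}$$

**Step 3: Few pairs are nearly parallel.** For standard normals $Z,Z'$ with correlation $r$, let
$$\mathcal K(r)=\varphi_0^{-2}\operatorname{Cov}(\mathbf 1_{Z>\gamma},\mathbf 1_{Z'>\gamma})-r .$$
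This function is continuous, with $\mathcal K(0)=0$ and $\mathcal K(1)=\kappa$. By (19) and $\mathbb E\varrho\ge0$, we have $\mathbb E\mathcal K(\varrho)\le(1+o(1))\delta$. Plackett's formula gives
$$\mathcal K'(r)=\frac{e^{\gamma^2r/(1+r)}}{\sqrt{1-r^2}}-1 .$$
This is positive for $r>0$. It is nonpositive at $r=-x<0$ provided $\gamma^2\ge\frac{1-x}{2x}\ln\frac1{1-x^2}$. The inequality $\ln z\le(z-1)/\sqrt z$ for $z\ge1$ shows that
$$\frac{1-x}{2x}\ln\frac1{1-x^2}\le\frac x2\sqrt{\frac{1-x}{1+x}}<0.151,$$
where the middle expression is largest at $x=(\sqrt5-1)/2$.

For $\varepsilon\ge1$ we have $\gamma>0.39$, because $\mathbb E(Z-0.39)_+>0.23$ and $0.23(e-1)>0.39$. Thus $\gamma^2>0.152$, and $\mathcal K\ge0$ on $[-1,1]$. For fixed $0<\eta<0.1$, Markov's inequality and (18) now give
$$\Pr(\varrho>1-\eta)\le1/n_0,\qquad\mathbb E\varrho^2=O(1/n_0),\qquad n_0=\frac{\mathcal K(1-\eta)-o(1)}\delta. \tag{20}$$
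For any $\varepsilon>0$, (18) and (19) give the same bounds with $\gamma^2(1-\eta)^2/2$ in place of $\mathcal K(1-\eta)$.

**Step 4: The codebook has large width.** We use a Caro–Wei selection. Draw $\lceil n_0/\eta\rceil$ independent points from $\mu$. Keep a point if its correlation with every earlier point is at most $1-\eta$.

By Jensen's inequality, point $j$ is kept with probability at least $(1-1/n_0)^{j-1}$. The number $m$ of kept points therefore has mean at least $(1-\eta)n_0$. Their sum $\Sigma=\sum_{i\ne j}\varrho_{ij}^2$ has mean $O_\eta(n_0)$. For a large constant $C_\eta$, some outcome has $m-\Sigma/C_\eta\ge(1-2\eta)n_0$. For this outcome,
$$(1-2\eta)n_0\le m\le\lceil n_0/\eta\rceil,\qquad\Sigma\le C_\eta m .$$

Let $Z^*$ be the maximum of $Z_t$ over the kept points. The normal comparison lemma [9, Theorem 4.2.1] gives
$$\Pr(Z^*\le x)-\Phi(x)^m\le O_\eta(1)\sum_{i<j:\ \varrho_{ij}>0}\varrho_{ij}\,e^{-x^2/(1+\varrho_{ij})}.$$
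Set $x_0=\sqrt{(2-\eta/2)\ln m}$. At $x=x_0$, pairs with $\varrho_{ij}\le1/4$ contribute $O_\eta(m^{3/2}m^{-1.56})$, by Cauchy–Schwarz. The other $O_\eta(m)$ pairs contribute $O_\eta(m^{-\eta/4})$. The same estimates hold after integrating over $x\ge x_0$.

In particular, $\Pr(Z^*\le x_0)$ is polynomially small in $m$. By Cauchy–Schwarz, so is $\mathbb E(x_0-Z^*)_+$. Hence $\mathbb EZ^*\ge\omega_m-m^{-c}$ for some $c=c(\eta)>0$ and all large $m$. The kept points have norms $1+O(\delta^{1/8})$, so $W_u\ge\omega_m-m^{-c'}$ for some $c'>0$. It follows that
$$\bar\Phi(W_u)\le(1+o(1))\,e^{-\gamma_E}/m .$$
Combining this with (20) and letting $\eta\to0$ gives $\delta\ge(\kappa-o(1))\,e^{\gamma_E}\bar\Phi(W_u)$.

**Step 5: Averaging over shared randomness.** Fix $0<\kappa'<\kappa e^{\gamma_E}$. Steps 1–4 provide $\delta_0>0$ such that every conditional scheme satisfies
$$\delta_u\ge\min\{\delta_0,\ \kappa'\bar\Phi(W_u)\}.$$
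The function $\kappa'\bar\Phi$ is convex on $[0,\infty)$. For large $\Gamma$, its tangent line at $\gamma\Gamma$ lies below both terms of the minimum on that interval. This line is decreasing and $\mathbb EW_U\le\gamma\Gamma$, so
$$\gamma^2R^2-1=\mathbb E\delta_U\ge\kappa'\,\bar\Phi(\gamma\Gamma).$$
For $\varepsilon<1$, the same argument applies with $\gamma^2/2$ in place of $\kappa$. ∎
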